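\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{example}{\textbf{Example}}
\newcommand{\bld}[1]{\boldsymbol{#1}}

\title{Tropical Polynomial Division by Elimination:\\ A Simple Proof of Existence and Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tropical polynomials with real coefficients can be divided with remainder. Kordonis and Maragos proved that the division of $p$ by $d$ has exactly one quotient-remainder pair, and that the quotient is the convex bi-conjugate of $p-d$. Their argument depends on the separation theorem and on the structure theory of unbounded polyhedra. This paper gives a short, self-contained proof of the full statement. We write the quotient as the infimum of one explicit tropical polynomial over some of its variables, and remove these variables by comparing their lower and upper bounds. No linear regions, convex hulls, closures, or duality theorems are needed. The same formula evaluates the quotient by a linear program of polynomial size, even when the quotient has exponentially many terms.
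\end{abstract}

\section{Introduction}

A tropical polynomial is a maximum of finitely many affine functions. Such functions are basic objects of tropical geometry \cite{MS}, and their differences describe neural networks with piecewise linear activations \cite{ZNL,MCT}. Since tropical multiplication is ordinary addition, dividing $p$ by $d$ amounts to approximating $p-d$ from below by a tropical polynomial. This work concerns the reason why a best approximation always exists.

Smyrnis and Maragos \cite{SM} studied an approximate division for polynomials with integer slopes and used it to simplify networks. Kordonis and Maragos \cite{KM} defined the division for real slopes and proved the theorem considered here. Their proof is the only one we know of in the literature. Exact divisibility and factorization are treated in \cite{Grigoriev,Crowell,LT}, and minimal representations of tropical rational functions in \cite{TW}. For formal polynomials in one variable, ordered coefficientwise, a greatest quotient also exists; see \cite{Poncet}, where this is attributed to Crosby. With real slopes, a continuum of monomials competes for a place in the quotient, and the difficulty is to show that finitely many suffice.

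The tools we use come from linear optimization. The first is Fourier--Motzkin elimination (e.g., \cite[Lecture 1]{Ziegler}). The second is the splitting of a point into homogenized parts, one for each member of a union. It appears in Rockafellar's treatment of convex hulls \cite[Thms.~5.6 and 19.6]{Rock} and in Balas's disjunctive programming \cite{Balas}. Related in spirit is \cite{CLW}, which computes with polyhedral functions, including their lower convex envelopes, through projections.

\textit{Contribution:} We give a simpler proof of the main theorem of \cite{KM} (Proposition~2 there). The proof in \cite{KM} starts from the bi-conjugate, and needs convex analysis and polyhedral theory to recognize it as a tropical polynomial. We start from a function that is a tropical polynomial by elimination alone. One substitution shows that it lies below $p-d$, and one summation shows that it lies above every competitor. The bi-conjugate formula then follows from the definition of the conjugate. Both tools are classical; our observation is that, applied to the terms of the divisor, they settle the problem directly and make the theorems on convex hulls unnecessary. The construction of the remainder is that of \cite{KM}. No outside result is invoked in the proof.

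Section~\ref{Sec:Prelim} fixes the notation and states the elimination lemma. Section~\ref{Sec:Theory} presents the theorem and compares the proofs. Section~\ref{Sec:Alg} describes the resulting computation. All the steps of the proof are in the Appendix.

\section{Preliminaries and Notation}
\label{Sec:Prelim}

We write $\vee$ for maximum and $\wedge$ for minimum. Inequalities between functions are understood pointwise. A \emph{monomial} is an affine function $\bld a^T\bld x+b$ with $\bld a\in\mathbb R^n$ and $b\in\mathbb R$. A \emph{tropical polynomial} is the maximum of finitely many monomials, called its terms. The empty maximum, which is the constant $-\infty$, is allowed, so terms with $b=-\infty$ can simply be omitted. Polynomials that agree as functions are identified.

Tropical polynomials are preserved by affine substitutions. They are also preserved by sums, since $\bigvee_i u_i+\bigvee_j v_j=\bigvee_{i,j}(u_i+v_j)$. Every tropical polynomial other than $-\infty$ is finite, continuous and convex.

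The convex conjugate of a function $f$ is $f^\star(\bld a)=\sup_{\bld x}\{\bld a^T\bld x-f(\bld x)\}$. Thus, the monomial $\bld a^T\bld x+b$ lies below $f$ exactly when $b\leq-f^\star(\bld a)$, and the definition of the bi-conjugate can be written as
\begin{equation}
\label{Biconj}
f^{\star\star}(\bld x)=\sup\{\ell(\bld x):\ell\text{ is a monomial},~\ell\leq f\}.
\end{equation}

The following form of Fourier--Motzkin elimination is our only auxiliary result. It is well known (cf.\ \cite[Cor.~19.3.1]{Rock}), and we include its proof.

\begin{lemma}
\label{Elim}
Let $g(\bld x,\bld s)$ be a tropical polynomial on $\mathbb R^n\times\mathbb R^k$, and let $S\subset\mathbb R^k$ be a nonempty set defined by finitely many non-strict affine inequalities. Then $\inf_{\bld s\in S}g(\bld x,\bld s)$ is a tropical polynomial in $\bld x$.
\end{lemma}
\textit{Proof:} See Appendix~\ref{ProofElim}.

\section{Definition and Existence of the Division}
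\label{Sec:Theory}

We begin by recalling the notion of division from \cite{KM}.

\begin{definition}
Consider tropical polynomials $p$ and $d$.
\begin{itemize}
\item[(a)] The \emph{quotient} of $p$ by $d$ is the greatest tropical polynomial $q$ with $q+d\leq p$.
\item[(b)] Given the quotient $q$, the \emph{remainder} is the least tropical polynomial $r$ with $p=(q+d)\vee r$.
\end{itemize}
\end{definition}

As usual, the divisor must differ from the zero element $-\infty$; otherwise every $q$ satisfies the inequality in (a). Write $p=\bigvee_{i=1}^{m_p}p_i$ and $d=\bigvee_{j=1}^{m_d}d_j$, where $m_d\geq1$ and
$$p_i(\bld x)=\bld a_i^T\bld x+b_i,\qquad d_j(\bld x)=\tilde{\bld a}_j^T\bld x+\tilde b_j.$$

Division by a single term $d_j$ is subtraction. Furthermore,
$$f:=p-d=\bigwedge_{j=1}^{m_d}(p-d_j).$$
We are therefore looking for the greatest tropical polynomial below the $m_d$ tropical polynomials $p-d_j$. Homogenize each of them, multiplying its constants by a new variable $t$:
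\begin{equation}
\label{Fdef}
F_j(\bld y,t)=\bigvee_{i=1}^{m_p}\big((\bld a_i-\tilde{\bld a}_j)^T\bld y+(b_i-\tilde b_j)t\big).
\end{equation}
Our candidate is the cheapest way of distributing the vector $(\bld x,1)$ among these functions:
\begin{align}
\label{Qdef}
q(\bld x)=\inf\bigg\{\sum_{j=1}^{m_d}F_j(\bld y_j,t_j):~&\bld y_j\in\mathbb R^n,~t_j\geq0,\nonumber\\[-2mm]
&\sum_{j=1}^{m_d}(\bld y_j,t_j)=(\bld x,1)\bigg\}.
\end{align}
For the remainder, we follow \cite{KM} and keep the terms of $p$ that are active at some point where $q+d$ falls short of $p$:
\begin{equation}
\label{Rdef}
\begin{aligned}
U&=\{\bld x:q(\bld x)+d(\bld x)<p(\bld x)\},\\
I&=\{i:p_i(\bld x)=p(\bld x)\text{ for some }\bld x\in U\},\\
r&=\textstyle\bigvee_{i\in I}p_i.
\end{aligned}
\end{equation}

The next statement is \cite[Prop.~2]{KM}, together with formula \eqref{Qdef}.

\begin{proposition}
\label{Main}
Let $p$ and $d\not\equiv-\infty$ be tropical polynomials on $\mathbb R^n$. The quotient and the remainder of $p$ by $d$ exist and are unique. They are given by \eqref{Qdef} and \eqref{Rdef}, and $q=(p-d)^{\star\star}$.
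\end{proposition}
\textit{Proof:} See Appendix~\ref{ProofMain}.

\begin{remark}
Let us compare the two proofs. The argument in \cite{KM} has four ingredients:
\begin{itemize}
\item[(i)] the epigraph of $f^{\star\star}$ is the closed convex hull of the epigraph of $f$;
\item[(ii)] the common linear regions of $p$ and $d$ cut the epigraph of $f$ into polyhedra;
\item[(iii)] the closed convex hull of finitely many polyhedra is a polyhedron;
\item[(iv)] the resulting polyhedron is the epigraph of a tropical polynomial.
\end{itemize}
That argument is brief on the page because (i) is quoted and (iii) is taken as known. Fact (i) rests on the separation theorem. Fact (iii), which carries the finiteness, is \cite[Thm.~19.6]{Rock}, and is derived there from both directions of the Minkowski--Weyl theorem.

The present proof replaces (i)--(iv) by Lemma~\ref{Elim}, which is only the opening step of a standard proof of the Minkowski--Weyl theorem \cite{Ziegler}, and two direct inequalities. Although \eqref{Qdef} is Balas's formulation for the epigraphs of the $p-d_j$, we never need his theorem that it describes their closed convex hull.
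\end{remark}

\begin{remark}
One could also argue on the side of Newton polytopes, writing $f^\star=\bigvee_j(p-d_j)^\star$ and using twice that conjugation preserves polyhedral functions \cite[Thm.~19.2]{Rock}. That result is the Minkowski--Weyl theorem in functional form, so this route again leaves the finiteness to a quoted theorem.
\end{remark}

\begin{example}[Elimination in 1D]
Let $p(x)=\max(0,2x)$ and $d(x)=\max(0,x-1)$. Then $F_1(y,t)=\max(0,2y)$ and $F_2(y,t)=|y|+t$, so that
$$q(x)=\inf_{y\in\mathbb R,\,0\leq t\leq1}\{\max(0,2x-2y)+|y|+t\}.$$
The best choice of $t$ is $0$. The objective is then at most $z$ if and only if
$$\max\big(-z,~2x-z,~(2x-z)/3\big)\leq y\leq z.$$
Such a $y$ exists exactly when $0\leq z$, $x\leq z$ and $x/2\leq z$. Hence $q(x)=\max(0,x)$, $U=(0,\infty)$ and $r(x)=2x$.

For $x>0$, the infimum is attained at $(y,t)=(x,0)$, a nonzero vector with zero weight. The point $(x,q(x))$ is then only a limit of convex combinations of points in the epigraph of $f$. Allowing $t_j=0$ in \eqref{Qdef} is what removes the need for a closure.
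\end{example}

\section{Exact Computation of the Division}
\label{Sec:Alg}

Introducing an upper bound $z_j$ for each $F_j$ turns \eqref{Qdef} into a linear program with $(n+2)m_d$ variables.

\begin{corollary}
\label{LPcor}
For every $\bld x$, the value $q(\bld x)$ of the quotient is the optimal value, possibly $-\infty$, of
\begin{equation}
\label{LP}
\begin{aligned}
&\underset{\bld y_j,t_j,z_j}{\text{minimize}}&&\textstyle\sum_j z_j\\
&\text{subject to}&&(\bld a_i-\tilde{\bld a}_j)^T\bld y_j+(b_i-\tilde b_j)t_j\leq z_j,~\forall i,j\\
&&&\textstyle\sum_j\bld y_j=\bld x,~~\sum_jt_j=1,~~t_j\geq0,~\forall j.
\end{aligned}
\end{equation}
\end{corollary}

To list the terms $q_1,\dots,q_L$ of the quotient, we apply the elimination of Appendix~\ref{ProofElim} to \eqref{Qdef}. The term $p_i$ then enters the remainder if and only if the linear system
$$p_i(\bld x)\geq p_{i'}(\bld x),~\forall i',\qquad p_i(\bld x)>q_l(\bld x)+d_j(\bld x),~\forall l,j$$
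has a solution. Elimination can produce very many terms. The next example shows that any method that lists the quotient must sometimes do so, whereas \eqref{LP} stays small. It is based on the familiar fact that a cube is an intersection of two simplices (compare \cite[Sec.~5]{CDF}).

\begin{example}[A quotient with $2^n$ terms]
Let
\begin{align*}
g(\bld x)&=n\max(0,x_1,\dots,x_n),\\
h(\bld x)&=\textstyle\sum_ix_i+n\max(0,-x_1,\dots,-x_n).
\end{align*}
We divide $p(\bld x,s)=g(\bld x)\vee(h(\bld x)+s)$, which has $2n+2$ terms, by $d(\bld x,s)=0\vee s$. The quotient is $w(\bld x)=\sum_i\max(0,x_i)$. It has $2^n$ different gradients, and so needs $2^n$ terms.

Indeed, $w\leq g\wedge h$ gives $w+d\leq p$. Conversely, let $\bld a^T\bld x+cs+b\leq p-d$. Setting $\bld x=\bld 0$ gives $c=0$ and $b\leq0$. Letting $s\to\pm\infty$ gives $\bld a^T\bld x+b\leq g\wedge h$. For the unit vectors $\bld e_i$ and all $\lambda>0$, we have $g(-\lambda\bld e_i)=0$ and $h(\lambda\bld e_i)=\lambda$. Hence $0\leq a_i\leq1$, and the monomial lies below $w$.
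\end{example}

\section{Conclusion}

We obtained the existence and uniqueness of the tropical quotient and remainder, and the bi-conjugate formula, from one explicit infimum and the elimination of variables from linear inequalities. The infimum is also a compact representation of the quotient. It would be interesting to see whether it helps in network compression, where the dividend is given as a sum of simple polynomials and is too large to expand.

\appendix

\subsection{Proof of Lemma \ref{Elim}}
\label{ProofElim}

For real $z$, the condition ``$\bld s\in S$ and $g(\bld x,\bld s)\leq z$'' is a finite system of inequalities of two kinds,
$$u(\bld x,\bld s)\leq z\qquad\text{and}\qquad v(\bld s)\leq0,$$
with $u,v$ affine. Each inequality that involves $s_k$ is a lower or an upper bound on $s_k$. Finitely many such bounds can be met if and only if every lower bound is at most every upper bound. We may thus eliminate $s_k$, replacing the inequalities that involve it by these comparisons.

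Each comparison is a combination, with positive weights, of two of the inequalities. If both are of the second kind, so is the comparison. Otherwise, $z$ has a positive coefficient on the right, and dividing by it gives an inequality of the first kind. Hence the step can be repeated.

After $k$ steps, we are left with inequalities $u_l(\bld x)\leq z$, $l=1,\dots,L$, where possibly $L=0$, and with inequalities between constants. The latter are true, because $S\neq\emptyset$ makes the original system solvable. Therefore,
$$\exists\,\bld s\in S:~g(\bld x,\bld s)\leq z\quad\Longleftrightarrow\quad\bigvee_{l=1}^Lu_l(\bld x)\leq z.$$
Taking the infimum of these $z$ gives $\inf_{\bld s\in S}g(\bld x,\bld s)=\bigvee_lu_l(\bld x)$. \hfill$\square$

\subsection{Proof of Proposition \ref{Main}}
\label{ProofMain}

Greatest and least elements are unique, so only existence and the formulas need proof. If $p\equiv-\infty$, then $q$, $r$ and $f^{\star\star}$ all equal $-\infty$ and the claim is clear. Assume that $p$ is finite.

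\textit{Quotient.} The function \eqref{Qdef} has three properties.

(a) \emph{It is a tropical polynomial.} Substitute $\bld y_1=\bld x-\sum_{j\geq2}\bld y_j$. The objective becomes a tropical polynomial in $\bld x$ and the remaining variables. The remaining constraints, $t_j\geq0$ and $\sum_jt_j=1$, are feasible and do not involve $\bld x$. Lemma~\ref{Elim} applies.

(b) \emph{It lies below $f$.} For any $j$, choose $(\bld y_j,t_j)=(\bld x,1)$ and all other pairs equal to $(\bld 0,0)$. This gives $q\leq p-d_j$.

(c) \emph{It lies above every monomial below $f$.} Suppose that $\bld a^T\bld x+b\leq f(\bld x)$ for all $\bld x$. Since $f(\bld x)\leq F_j(\bld x,1)$, setting $\bld x=\bld y/t$ and multiplying by $t>0$ yields
$$\bld a^T\bld y+bt\leq F_j(\bld y,t).$$
By continuity, this holds for $t=0$ as well. Summing over the pairs of any feasible point of \eqref{Qdef}, we get $\bld a^T\bld x+b\leq\sum_jF_j(\bld y_j,t_j)$. Thus $\bld a^T\bld x+b\leq q(\bld x)$.

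By (a) and (b), $q$ is a tropical polynomial with $q+d\leq p$. By (c), applied term by term, it is the greatest one. In view of \eqref{Biconj}, property (c) also says that $f^{\star\star}\leq q$. The reverse inequality holds because the terms of $q$ are monomials below $f$.

\textit{Remainder.} We have $r\leq p$ with equality on $U$, and $q+d\leq p$ with equality outside $U$. Hence $p=(q+d)\vee r$.

Let $\tilde r$ be any tropical polynomial with $p=(q+d)\vee\tilde r$. Then $\tilde r=p$ on $U$, and $U$ is open (it is $\mathbb R^n$ if $q\equiv-\infty$). For $i\in I$, take $\bld x_0\in U$ with $p_i(\bld x_0)=p(\bld x_0)$. The convex function $\varphi=\tilde r-p_i$ is nonnegative on $U$ and vanishes at $\bld x_0$. For any $\bld x$ and sufficiently small $\varepsilon>0$, it follows that
$$0\leq\varphi\big((1-\varepsilon)\bld x_0+\varepsilon\bld x\big)\leq\varepsilon\varphi(\bld x).$$
Thus $\tilde r\geq p_i$ for all $i\in I$, that is, $\tilde r\geq r$. \hfill$\square$

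\end{document}
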